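\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Om}{\widehat{\mathcal{O}}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Pv}{\mathcal{P}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax observers for linear DAEs with $L^q$ errors:\\ the price of linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax observer of Zhuk and Petreczky minimizes the peak estimation error for a linear differential-algebraic equation (DAE) with noise of bounded energy. We measure instead the gain from the noise energy to the $L^q$ norm of the error, $2<q<\infty$, and we compare with all causal observers, linear or not. Whenever the minimax observer exists, it is optimal up to a factor which depends only on $q$. The best such factor is asymptotic to $4/(\pi(q-2))$ as $q\downarrow2$. Over regular DAEs with vector-valued estimates, the best linear observer has exactly the same worst-case factor, and this factor exceeds one for every such $q$. Thus linear observers, which are optimal for $q=2$ and $q=\infty$, can lose an arbitrarily large factor in between.
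\end{abstract}

\section{Introduction}
Let noises $f,\eta$ of bounded energy act on the linear Differential-Algebraic Equation (DAE)
\begin{equation}\label{dae}
\begin{split}
&\frac{d(Fx)}{dt}=Ax+f,\qquad Fx(0)=x_0,\\
&y=Hx+\eta,\qquad z=LFx,
\end{split}
\end{equation}
with $F,A\in\R^{n\times n}$, $H\in\R^{p\times n}$ and $L\in\R^{m\times n}$. The signal $z$ is to be estimated from the past of $y$. Zhuk and Petreczky \cite{ZP13,ZP17} constructed, row by row of $L$ and without any regularity assumption, a stable linear time-invariant (LTI) \emph{minimax observer} for this purpose. Two choices are built into their problem: the error is judged by its peak, and the observer is linear. We ask how far the optimality of their observer extends beyond these choices.
\begin{enumerate}
\item If the error is measured in $L^q$, how much can the minimax observer lose against the best causal observer?
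\item Does some other linear design have a better guarantee?
\end{enumerate}

\textbf{Motivation}
A bound on the peak ignores the duration of an error. A bound in $L^2$, as in $H_\infty$ filtering, tolerates tall narrow spikes. The exponents $2<q<\infty$ penalize both. At each end of this range the Riccati theory provides linear observers, and nonlinear observers do no better. The system is linear and the noise set is an ellipsoid, so one might expect linear observers to suffice throughout the range.

\textbf{Contribution of the paper}
We show that the minimax observer, whenever it exists, loses at most an explicit factor $C_q$ for $2<q<\infty$. This factor is independent of the dimensions, the index and the coefficients of the DAE, which need not be regular. For example, $C_4<2$. A DAE with scalar $y$ and $z$ shows that our bound is asymptotically exact as $q\downarrow2$, where it grows like $4/(\pi(q-2))$.

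Our main result is a lower bound for \emph{all} linear observers, including time-varying and infinite-dimensional ones. From any regular DAE on which the minimax observer loses a given factor, we build a stable DAE of index one, with vector-valued $z$, on which every linear observer loses almost that factor. Hence, over regular DAEs, the answer to the second question is negative for every $2<q<\infty$. The worst-case loss caused by linearity equals one at $q=2$ and $q=\infty$, exceeds one in between, and tends to infinity as $q\downarrow2$.

\textbf{Related work}
Necessary and sufficient conditions for the existence of the minimax observer are given in \cite{ZP17}, and $H_\infty$ filters for DAEs in \cite{XuLam,Darouach}. That linear methods suffice at the two endpoints is classical: see \cite{MR} for $q=\infty$ and \cite{Arveson,KP,NK} for $q=2$. Other induced norms of a fixed system are computed in \cite{CHBW}. The closest predecessor of our upper bound is \cite{HK01}, which bounds the $H_\infty$ gain of the Kalman filter by a constant when the estimated signal is $Hx$. For general $z$ no constant factor is possible at $q=2$. Nonlinear designs are known to help in $\ell^1$ control \cite{Stoorvogel} and in mixed stochastic $H_2/H_\infty$ estimation \cite{HK97}. We are not aware of an earlier separation for an induced norm with unconstrained $L^2$ noise.

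Several of our tools are borrowed. The upper bound rests on the idea of Christ and Kiselev \cite{CK} of dividing time into intervals of equal mass, and their dyadic argument would already give the order $1/(q-2)$. To get the leading constant we write a sum as a product of two fractional sums, as in the factorization method of \cite{DKZ}. Our nonlinear observer follows the certainty equivalence principle \cite{BB}. The lower bound uses overcomplete systems of vectors with small $\ell_2\to\ell_q$ norm, a phenomenon familiar from Banach space theory \cite{BDGJN}.

\textbf{Outline of the paper}
Section \ref{sec:problem} defines the quantities to be compared. Section \ref{sec:main} states and proves the results, except for a realization lemma which is proved in the appendix.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\|z\|_q=(\int|z(t)|^qdt)^{1/q}$, with the usual change for $q=\infty$. We write $\ip{\cdot}{\cdot}$ for inner products and duality pairings. Throughout,
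\[
\frac1q+\frac1{q'}=1,\qquad \delta=\frac12-\frac1q .
\]
The DAE is \emph{regular} if $\det(sF-A)$ is not the zero polynomial.

\section{Problem statement}\label{sec:problem}
A solution of \eqref{dae} on $[0,T]$ consists of $x,f,\eta\in L^2(0,T)$ such that $Fx$ is absolutely continuous and \eqref{dae} holds almost everywhere. Its \emph{noise} $w=(x_0,f,\eta)$ has the norm
\begin{equation}\label{norm}
\|w\|_T^2=x_0^TQ_0x_0+\int_0^T(f^TQf+\eta^TR\eta)\,dt ,
\end{equation}
where $Q_0,Q,R$ are symmetric and positive definite. We call $\Sigma=(F,A,H,L,Q_0,Q,R)$ a \emph{system}. All systems below satisfy the following condition.

\begin{Assumption}\label{ass}
For every row $\ell_i^T$ of $L$, the dual DAE
\begin{equation}\label{dual}
\frac{d(F^T\xi)}{dt}=A^T\xi-H^Tu
\end{equation}
has a solution on $[0,\infty)$ with $F^T\xi(0)=F^T\ell_i$ and $F^T\xi(t)\to0$.
\end{Assumption}

By \cite[Theorems 2 and 4]{ZP17}, this is equivalent to the existence of the minimax observer, which has the following form. Among the square integrable solutions of \eqref{dual} with $F^T\xi(0)=F^T\ell_i$, the cost
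\begin{equation}\label{cost}
\int_0^\infty(\xi^TQ^{-1}\xi+u^TR^{-1}u)\,dt
\end{equation}
has an exponentially decaying minimizer $(\xi_i,u_i)$, and
\[
\Om(y)_i(t)=\int_0^tu_i(t-s)^Ty(s)\,ds .
\]

\begin{Definition}[Observers and gains]
An \emph{observer} is a map $\Ob$ from $L^2_{loc}([0,\infty),\R^p)$ to measurable $\R^m$-valued functions such that, for all $T$, the restriction of $\Ob(y)$ to $[0,T]$ depends only on that of $y$. For $2\le q\le\infty$, its \emph{gain} $\gamma_q(\Ob)$ is the infimum of those $\gamma$ for which there is a $T_0$ such that
\begin{equation}\label{gain}
\|z-\Ob(y)\|_{L^q(T_0,T)}\le\gamma\|w\|_T
\end{equation}
for all $T>T_0$ and all solutions on $[0,T]$.
\end{Definition}

The time $T_0$ discards the initial transient. For $m=1$, the number $\gamma_\infty(\Om)^2$ is the worst-case asymptotic error of \cite{ZP13}. Put
\[
\gamma_q^*=\inf_{\Ob}\gamma_q(\Ob),\quad
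\gamma_q^{\lin}=\inf_{\Ob\text{ linear}}\gamma_q(\Ob),\quad
\widehat\gamma_q=\gamma_q(\Om),
\]
so that $\gamma_q^*\le\gamma_q^{\lin}\le\widehat\gamma_q$.

\begin{Problem}
Determine
\[
\kappa_q=\sup_\Sigma\frac{\widehat\gamma_q}{\gamma_q^*},\qquad
\kappa_q^{\lin}=\sup_\Sigma\frac{\gamma_q^{\lin}}{\gamma_q^*},
\]
where $\Sigma$ ranges over the regular systems with $\gamma^*_q>0$, of all dimensions $n,p,m$.
\end{Problem}

\section{Main results}\label{sec:main}
For $2<q<\infty$ define
\begin{align*}
C_q&=\inf_{\frac12<\theta<\frac1{q'}}
\frac{(1-\theta q')^{-1/q'}\sin\pi\theta}{\pi\sqrt{(2\theta-1)(1+2/q'-2\theta)}},\\
c_q&=\frac{(2/q)^{1/q}}{\delta\sqrt{q-1}}
\Big(\frac1\pi\sin\frac{2\pi}{q+2}\Big)^{1-\delta}.
\end{align*}

\begin{Theorem}[Price of linearity]\label{th:main}
Let $2<q<\infty$.
\begin{enumerate}
\item Every system satisfying Assumption \ref{ass}, regular or not, has $\widehat\gamma_q\le C_q\gamma_q^*$.
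\item We have $c_q\le\kappa_q\le C_q$, and the lower bound holds already over systems with $m=p=1$. In particular,
\[
\kappa_q=\frac{4+o(1)}{\pi(q-2)}\qquad\text{as }q\downarrow2 .
\]
\item We have $\kappa_q^{\lin}=\kappa_q>1$.
\end{enumerate}
At the endpoints, $\kappa_2^{\lin}=\kappa_\infty^{\lin}=\kappa_\infty=1$ and $\kappa_2=\infty$.
\end{Theorem}

In \S\ref{sec:upper} we bound $\widehat\gamma_q$ in terms of the solutions with zero output. In \S\ref{sec:nonlin} we build a nonlinear observer which almost attains the limit set by these solutions. The scalar example is in \S\ref{sec:example}. In \S\ref{sec:linear} we pass from the minimax observer to all linear observers and finish the proof.

\subsection{Output zeroing noises and the upper bound}\label{sec:upper}
Let $h_q$ be the infimum of those $h$ for which there is a $T_0$ such that $\|z\|_{L^q(T_0,T)}\le h\|w\|_T$ for all $T>T_0$ and all solutions on $[0,T]$ with $y=0$. Such a solution and its negative receive the same estimate. By the triangle inequality,
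\begin{equation}\label{hlow}
h_q\le\gamma_q^*\qquad(2\le q\le\infty).
\end{equation}

For any solution, the function $s\mapsto\xi_i(t-s)^TFx(s)$ is absolutely continuous, as one sees by writing $F=FF^+F$ with the pseudoinverse $F^+$. Its derivative is $\xi_i(t-s)^Tf(s)+u_i(t-s)^THx(s)$. Integration gives $z-\Om(y)=Ew$, where
\[
\begin{split}
(Ew)_i(t)={}&\xi_i(t)^Tx_0\\
&+\int_0^t\big(\xi_i(t-s)^Tf(s)-u_i(t-s)^T\eta(s)\big)ds .
\end{split}
\]
We regard $E$ as an operator on the Hilbert space $\Hs_+$ of all triples $(x_0,f,\eta)$ with norm \eqref{norm} for $T=\infty$, whether or not they come from a solution.

Let $\Hs$ be the analogous space of pairs $(f,\eta)$ on $\R$. Define $K$ on $\Hs$ by the same formula, without $x_0$ and with the integral over $(-\infty,t)$. By Young's inequality, $E$ and $K$ are bounded into $L^q$ for all $2\le q\le\infty$. Moreover, $Kw$ is continuous. Let $c>0$ bound both operator norms for $q=\infty$, and write $\|K\|$ for the norm into $L^q$. The term with $x_0$ decays exponentially, so
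\begin{equation}\label{hatK}
\widehat\gamma_q\le\|K\| .
\end{equation}

A \emph{test solution} is a pair of $x\in C_c^\infty(\R,\R^n)$ and a compactly supported $y\in L^2(\R,\R^p)$. Its noise is $(F\dot x-Ax,\,y-Hx)\in\Hs$. For $t\le T$, let $\Ns_{t,T}$ consist of the $w\in\Hs$ which agree on $(-\infty,T)$ with the noise of a test solution whose output vanishes on $(-\infty,t)$. Let $\Ns_t$ be the closure of $\Ns_{t,t}$ and $\Pi_t$ the orthogonal projection onto $\Ns_t$. The spaces $\Ns_t$ decrease with $t$.

\begin{Lemma}\label{lem:nest}
Let $2\le q\le\infty$.
\begin{enumerate}
\item[(a)] $(Kw)(t)=(K\Pi_tw)(t)$ for all $w\in\Hs$.
\item[(b)] $\|Kw\|_{L^q(-\infty,t)}\le h_q\|w\|$ for all $w\in\Ns_t$.
\item[(c)] If the DAE is regular, then $\Ns_{t,T}$ is dense in $\Ns_t$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By definition, $w=(Q^{-1}\zeta,-R^{-1}v)$ is orthogonal to $\Ns_{t,T}$ if and only if $\zeta=0$ after $T$, $v=0$ after $t$, and
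\begin{equation}\label{weak}
\int_\R\big(\zeta^T(F\dot x-Ax)+v^THx\big)ds=0\quad\forall x\in C_c^\infty .
\end{equation}

(a) Let $w\perp\Ns_t$. Then \eqref{weak} says that $\xi(s)=\zeta(t-s)$ and $u(s)=v(t-s)$ form a square integrable solution of \eqref{dual} with $F^T\xi(0)=0$. Any multiple of it can be added to the minimizer $(\xi_i,u_i)$ of \eqref{cost}. Hence
\[
(Kw)_i(t)=\int_0^\infty(\xi_i^TQ^{-1}\xi+u_i^TR^{-1}u)\,ds=0 .
\]

(b) For $w\in\Ns_{t,t}$ we have $Kw=LFx$ on $(-\infty,t)$, where $x$ belongs to the test solution. Translate this solution so that its support lies beyond $T_0$, apply the definition of $h_q$, and pass to the closure.

(c) Clearly $\Ns_{t,T}\subset\Ns_t$. If $w\perp\Ns_{t,T}$, then \eqref{weak} gives $F^T\dot\zeta+A^T\zeta=0$ on $(t,\infty)$ in the sense of distributions. Multiplying by the adjugate of the pencil, we see that every component of $\zeta$ is annihilated there by the nonzero operator $\det(F^T\frac{d}{ds}+A^T)$. Since $\zeta=0$ after $T$, it follows that $\zeta=0$ after $t$. Thus $w\perp\Ns_t$.
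\end{proof}

\begin{Theorem}[Upper bound]\label{th:upper}
We have $\|K\|\le C_qh_q$ for $2<q<\infty$, and $\|K\|\le h_\infty$ for $q=\infty$.
\end{Theorem}
\begin{proof}
The case $q=\infty$ follows from Lemma \ref{lem:nest}(a),(b) and the continuity of $Kw$. Let $q<\infty$. Take $w\in\Hs$ and a compactly supported $g\in L^{q'}(\R,\R^m)$, both of norm one. Choose $t_0<\dots<t_N$ with the support of $g$ in $[t_0,t_N]$. Let $g_i$ be the part of $g$ on $(t_{i-1},t_i)$, and put
\begin{equation}\label{pieces}
w_j=(\Pi_{t_{j-1}}-\Pi_{t_j})w\ \ (j\le N),\quad w_{N+1}=\Pi_{t_N}w .
\end{equation}
The $w_j$ are orthogonal and $w_j\in\Ns_{t_{j-1}}$. By Lemma \ref{lem:nest}(a), $\ip{g_i}{Kw_j}=0$ for $j<i$, and
\begin{equation}\label{tri}
\ip g{Kw}=\sum_{i\le j}\ip{g_i}{Kw_j}.
\end{equation}
Now choose the $t_i$ so that $\|g_i\|_{q'}=N^{-1/q'}$. The terms with $i=j$ sum to at most $\|K\|N^{-1/q'}N^{1/2}=\|K\|N^{-\delta}$.

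Fix $\theta\in(1/2,1/q')$. Let $\alpha_k$ and $\beta_k$ be the Taylor coefficients of $(1-s)^{\theta-1}$ and $(1-s)^{-\theta}$. The product of these functions is $(1-s)^{-1}$, so $\sum_{k=i}^{j-1}\alpha_{k-i}\beta_{j-1-k}=1$ for $i<j$. The terms of \eqref{tri} with $i<j$ therefore sum to $\sum_{k=1}^N\ip{G_k}{KW_k}$, where
\[
G_k=\sum_{i\le k}\alpha_{k-i}g_i,\qquad W_k=\sum_{j>k}\beta_{j-1-k}w_j .
\]
Here $G_k$ vanishes after $t_k$ and $W_k\in\Ns_{t_k}$. By Lemma \ref{lem:nest}(b), this sum is at most
\[
h_q\Big(\sum_k\|G_k\|_{q'}^2\Big)^{1/2}\Big(\sum_k\|W_k\|^2\Big)^{1/2}.
\]
Since $\alpha_k\sim k^{-\theta}/\Gamma(1-\theta)$ and $\beta_k\sim k^{\theta-1}/\Gamma(\theta)$, we obtain, as $N\to\infty$,
\begin{align*}
\sum_k\|W_k\|^2&\le\sum_{k<N}\beta_k^2\sim\frac{N^{2\theta-1}}{(2\theta-1)\Gamma(\theta)^2},\\
\sum_k\|G_k\|_{q'}^2&=\sum_{k=1}^N\Big(\frac1N\sum_{i<k}\alpha_i^{q'}\Big)^{2/q'}\\
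&\sim\frac{(1-\theta q')^{-2/q'}N^{1-2\theta}}{(1+2/q'-2\theta)\Gamma(1-\theta)^2}.
\end{align*}
The powers of $N$ cancel. Let $N\to\infty$ and use $\Gamma(\theta)\Gamma(1-\theta)=\pi/\sin\pi\theta$.
\end{proof}

\subsection{A nonlinear observer}\label{sec:nonlin}
The factor $C_q$ blows up as $q\downarrow2$. A nonlinear correction of the minimax observer avoids this.

\begin{Theorem}\label{th:nonlin}
For $2\le q<\infty$ we have $\gamma_q^*\le\sqrt{q-1}\,h_q$. Moreover, $\gamma_2^{\lin}=\gamma_2^*=h_2$.
\end{Theorem}
\begin{proof}
We use the inequality
\begin{equation}\label{smooth}
\|a+b\|_q^2+\|a-b\|_q^2\le2\|a\|_q^2+2(q-1)\|b\|_q^2 ,
\end{equation}
valid in scalar $L^q$ spaces for $q\ge2$ \cite{BCL}. It also holds for $\R^m$-valued functions, because Gaussian variables embed Euclidean space isometrically in $L^q$.

Fix $h>h_q$ with a corresponding $T_0$, and fix $\gamma>0$ with $\mu:=\gamma^2-(q-1)h^2>0$. Choose $\Delta>0$ with $c^2\Delta^{2/q}\le\mu$ and put $t_k=T_0+k\Delta$.

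Given $y$, let $\As_k$ be the closure of the set of $w\in\Hs_+$ whose restriction to $[0,t_k]$ is the noise of a solution with output $y$. These affine spaces decrease with $k$. They are nonempty, since one may take $x=0$ and $\eta=y$ on $[0,t_k]$. A difference $v$ of two elements of $\As_k$ is a limit of noises with zero output on $[0,t_k]$, so $\|Ev\|_{L^q(T_0,t_k)}\le h\|v\|$.

The observer is $\Om(y)+d$, where $d=0$ on $[0,T_0]$ and $d$ is continued recursively. Suppose that $d$ is known up to $t_k$, and put
\[
\phi_k(w)=\|Ew-d\|^2_{L^q(T_0,t_k)}-\gamma^2\|w\|^2 .
\]
By \eqref{smooth}, the continuous function $\phi_k+\mu\|\cdot\|^2$ is midpoint concave, hence concave, on $\As_k$. So $\phi_k$ has a unique maximizer $w_k$ on $\As_k$, and
\[
\phi_k(w)\le\phi_k(w_k)-\mu\|w-w_k\|^2\qquad(w\in\As_k).
\]
Set $d=Ew_k$ on $(t_k,t_{k+1}]$. This uses $y$ only up to time $t_k$. Since $q\ge2$, the squared $L^q$ norm is subadditive over disjoint intervals. Hence, for $w\in\As_k$,
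\[
\phi_{k+1}(w)\le\phi_k(w)+c^2\Delta^{2/q}\|w-w_k\|^2\le\phi_k(w_k).
\]
As $\phi_0\le0$, induction gives $\phi_{k+1}\le0$ on $\As_k$ for all $k$. The noise of a solution on $[0,T]$ with $t_k<T\le t_{k+1}$, extended by zero, lies in $\As_k$. The estimation error on $[0,T]$ is $Ew-d$, so \eqref{gain} holds.

For $q=2$, the function $\phi_k$ is a quadratic form in $(w,d)$, and $\As_k$ is a fixed subspace translated by a linear function of $y$. By induction, $w_k$ and $d$ are linear in $y$. Together with \eqref{hlow}, this gives the last assertion.
\end{proof}

\subsection{An example with scalar output}\label{sec:example}
Our examples are systems in which $z$ is determined by the \emph{future} of $y$. Let $2\le q<\infty$ and $r=1/(1-\delta)$. For $a\in L^r((0,\infty),\R^{m\times p})$ put
\begin{equation}\label{preview}
(\Pv y)(t)=\int_0^\infty a(s)y(t+s)\,ds .
\end{equation}
By Young's inequality, $\|\Pv y\|_q\le\|a\|_r\|y\|_2$.

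\begin{Lemma}[Realization]\label{lem:real}
For every such $a$ and every $\eps>0$ there is a stable regular system of index one, with $\Om=0$, which has the following properties.
\begin{enumerate}
\item[(a)] The output of any solution on $[0,T]$ has an extension $\bar y\in L^2(0,\infty)$ with $\|\bar y\|_2\le(1+\eps)\|w\|_T$ and $\|z-\Pv\bar y\|_{L^q(0,T)}\le\eps\|w\|_T$.
\item[(b)] Any $y\in L^2(0,\infty)$ is the output of a solution on $[0,\infty)$ with $\|w\|\le(1+\eps)\|y\|_2$ and $\|z-\Pv y\|_q\le\eps\|y\|_2$.
\end{enumerate}
\end{Lemma}
We prove Lemma \ref{lem:real} in the appendix.

\begin{Proposition}\label{pr:scalar}
The supremum of $\widehat\gamma_q/\gamma_q^*$ over regular systems with $m=p=1$ is at least $c_q$ for $2<q<\infty$. It is infinite for $q=2$.
\end{Proposition}
\begin{proof}
Apply Lemma \ref{lem:real} to the kernel equal to $s^{\delta-1}$ on $[1/S,S]$ and to zero elsewhere. We need an inequality of Hilbert type (compare \cite[Ch.~IX]{HLP}). Let $(\mathcal Gv)(t)=\int_0^\infty(t+s)^{\delta-1}v(s)ds$ for $t>0$. On the multiplicative group $(0,\infty)$, the function $t^{1/q}(\mathcal Gv)(t)$ is the convolution of $s^{1/2}v(s)$ with $s^{1/q}(1+s)^{\delta-1}$. By Young's inequality on this group, the norm of $\mathcal G$ from $L^2$ to $L^q$ is at most
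\[
b_q:=\Big(\int_0^\infty\frac{s^{r/q-1}}{1+s}ds\Big)^{1/r}
=\Big(\frac1\pi\sin\frac{2\pi}{q+2}\Big)^{\delta-1}.
\]
If $y=0$ on $[0,T]$, then $|(\Pv\bar y)(T-t)|\le(\mathcal Gv)(t)$ with $v(s)=|\bar y(T+s)|$. So Lemma \ref{lem:real}(a) and Theorem \ref{th:nonlin} give
\[
\gamma_q^*\le\sqrt{q-1}\,\big((1+\eps)b_q+\eps\big).
\]

Next, let $y$ be the indicator of $[\tau,\tau+1]$, with $\tau$ arbitrarily large. As $\Om=0$, Lemma \ref{lem:real}(b) gives
\[
(1+\eps)\widehat\gamma_q+\eps\ge\|\Pv y\|_{L^q(\tau,\tau+1)} .
\]
For $q>2$ and $S\to\infty$, the function $\Pv y$ increases on this interval to $(\tau+1-t)^\delta/\delta$, whose norm is $(2/q)^{1/q}/\delta$. For $q=2$ it increases to infinity. Letting $\eps\to0$ and $S\to\infty$ proves the claim. The denominators are positive: by Lemma \ref{lem:nest}(a),(b), $h_q=0$ would force $K=0$ and so $\widehat\gamma_q=0$.
\end{proof}

\subsection{Lower bound for all linear observers}\label{sec:linear}
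From now on $2<q<\infty$.

\begin{Theorem}\label{th:transfer}
For every regular system $\Sigma$ and every $\eps>0$ there is a stable regular system $\Sigma'$ of index one, in general with larger $n,p,m$, such that
\[
\gamma_q^*(\Sigma')\le\gamma_q^*(\Sigma)+\eps,\qquad
\gamma_q^{\lin}(\Sigma')\ge\widehat\gamma_q(\Sigma)-\eps .
\]
\end{Theorem}

The proof passes through a finite version of the estimation problem.

\begin{Definition}[Game]
A \emph{game} with $N$ stages has the following data.
\begin{itemize}
\item The input space $X$ is an orthogonal sum of finite-dimensional Euclidean spaces $X_1,\dots,X_N$.
\item The output space $Y$ is the $\ell_q$-sum of finitely many finite-dimensional Euclidean spaces $Z_\omega$, called \emph{slots}. Each slot is assigned to a stage, and $Y_i$ is the sum of the slots of stage $i$.
\item The linear map $M:X\to Y$ has blocks $M_{ij}:X_j\to Y_i$ which vanish for $j\le i$.
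\end{itemize}
A \emph{strategy} is a map $D:X\to Y$ whose component $D_i(e)\in Y_i$ depends only on $e_1,\dots,e_i$. Its gain is the least $\gamma$ with $\|Me-D(e)\|\le\gamma|e|$ for all $e$. The infimum of the gains is $\val(M)$, and the infimum over linear strategies is $\val_{\lin}(M)$.
\end{Definition}

The zero strategy has gain $\|M\|$ and plays the role of the minimax observer. Theorem \ref{th:transfer} follows by composing the next three propositions.

\begin{Proposition}[From a system to a game]\label{pr:togame}
For every regular system and every $\eps>0$ there is a game with $\val(M)\le\gamma_q^*+\eps$ and $\|M\|\ge\widehat\gamma_q-\eps$.
\end{Proposition}
\begin{proof}
Choose unit vectors $g,w$, with $g$ compactly supported, such that $\ip g{Kw}$ is close to $\|K\|$. Form $g_i$ and $w_j$ as in \eqref{pieces}, now with intervals of equal small length $\Delta$. Let $\bar g_i,\bar w_j$ be their normalizations, zero vectors being left unchanged.

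The matrix $\bar M_{ij}=\ip{\bar g_i}{K\bar w_j}$, completed by a zero last row, is square and upper triangular. By \eqref{tri}, its $\ell_2\to\ell_q$ norm is at least $\ip g{Kw}$. Its diagonal entries have modulus at most $c\Delta^{1/q}$. Deleting them gives a game $M$ with $N+1$ stages and $\|M-\bar M\|\le c\Delta^{1/q}$. In view of \eqref{hatK}, the bound on $\|M\|$ follows.

By Lemma \ref{lem:nest}(c), we can approximate each $\bar w_j$ by some $\tilde w_j\in\Ns_{t_{j-1},t_N}$. Let $y_j$ be the output of the corresponding test solution. Take an observer satisfying \eqref{gain}, and translate $g$, the points $t_i$ and the test solutions together beyond $T_0$. For $e\in\R^{N+1}$ put $y=\sum_je_jy_j$ and
\[
D_i(e)=\ip{\bar g_i}{\Ob(y)-\Om(y)},\qquad D_{N+1}=0 .
\]
This is a strategy, because $y_j$ vanishes before $t_{j-1}$. With $\tilde M_{ij}=\ip{\bar g_i}{K\tilde w_j}$ we have $(\tilde Me-D(e))_i=\ip{\bar g_i}{z-\Ob(y)}$. H\"older's inequality on each interval gives
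\[
\|\tilde Me-D(e)\|\le\gamma\Big\|\sum_je_j\tilde w_j\Big\| .
\]
Let $\tilde w_j\to\bar w_j$. Since the $\bar w_j$ are orthogonal, we obtain $\val(M)\le\gamma+c\Delta^{1/q}$.
\end{proof}

The next step is the central one. We play many labelled copies of a game at once. Early inputs carry the label as one of $bk$ orthogonal vectors. Late outputs require it as one of $bk$ almost orthogonal vectors in $\R^k$. A nonlinear strategy can translate the first code into the second, whereas a linear translation has norm at least $\sqrt b$.

\begin{Proposition}[Defeating linear strategies]\label{pr:amplify}
For every game $M$ and every $\eps>0$ there is a game $M'$ with $\val(M')\le\val(M)+\eps$ and $\val_{\lin}(M')\ge\|M\|-\eps$.
\end{Proposition}
\begin{proof}
\emph{Step 1: the labels.}
Fix an integer $b\ge2$. Rotate the standard basis of $\R^2$ by the angles $\pi i/(2b)$, $0\le i<b$, and take the $d$th tensor power of each of these $b$ bases. With $k=2^d$, this gives unit vectors $v_1,\dots,v_{bk}\in\R^k$ whose mutual inner products have modulus at most $\mu=\cos^d(\pi/(2b))$.

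Put $Vx=(\ip x{v_l})_l$, so that $|Vx|^2=b|x|^2$. Let $\mathbf 1_l$ be the coordinate vectors of $\R^{bk}$. We claim that, as $d\to\infty$,
\begin{equation}\label{frame}
\|V\|_{2\to q}\to1,\qquad\max_l\|Vv_l-\mathbf 1_l\|_q\to0 .
\end{equation}
The second limit follows from $\|Vv_l-\mathbf 1_l\|_q^q\le b\mu^{q-2}$. For the first, let $|x|=1$. Any $j$ of the $v_l$ have a Gram matrix of norm at most $1+j\mu$. This bounds the sum of squares of the $j$ entries of $Vx$ of largest modulus. Every other entry has square at most $b/j$. Thus
\[
\|Vx\|_q^q\le(1+j\mu)^{q/2}+b(b/j)^{q/2-1}.
\]
Let $d\to\infty$ and then $j\to\infty$. As $\|Vv_l\|_q\ge1$, the claim follows.

Give $Y\otimes\R^k$ the norm of the $\ell_q$-sum of the Euclidean spaces $Z_\omega\otimes\R^k$. For a tensor $r$ and $v\in\R^k$, let $r[v]$ be the contraction of the last factor with $v$. For orthonormal vectors $o_l$ we have
\begin{align}
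\Big\|\sum_lr_l\otimes o_l\Big\|^2&\le\sum_l\|r_l\|^2,\label{ten1}\\
\Big(\sum_l\|r[v_l]\|^q\Big)^{1/q}&\le\|V\|_{2\to q}\|r\| .\label{ten2}
\end{align}
Both follow from the triangle inequality in $\ell_{q/2}$. For \eqref{ten2}, apply it in each slot to the sum over an orthonormal basis of $Z_\omega$.

\emph{Step 2: splitting a game at stage $s$.}
Call the inputs of stages $j\le s$ and the outputs of stages $i<s$ \emph{early}, and call the others \emph{late}. Marking these parts by $-$ and $+$, we have
\[
M=\begin{bmatrix}M_{--}&M_{-+}\\0&M_{++}\end{bmatrix}.
\]
The split game has $bk$ early inputs $e_l^-\in X^-$ and one late input $e^+\in X^+\otimes\R^k$. Its output space is the $\ell_q$-sum of $bk$ copies of $Y^-$ and of $Y^+\otimes\R^k$. All components keep their stages. Its map is
\[
M^\sharp e=\Big(\big(M_{--}e_l^-+M_{-+}e^+[v_l]\big)_l,\ (M_{++}\otimes I)e^+\Big).
\]

\emph{Step 3: $\val(M^\sharp)\le\val(M)+o(1)$ as $d\to\infty$.}
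Let $D=(D^-,D^+)$ have gain $\gamma$ for $M$. Fix an integer $J$ and take $d$ large. Before stage $s$, play $D^-(e_l^-)$ in the $l$th copy. Put
\[
a_l=M_{--}e_l^--D^-(e_l^-).
\]
The gain bound with zero late input gives $\|a_l\|\le\gamma|e_l^-|$, and also $D^-(0)=0$.

At stage $s$ all early inputs are known. Let $S$ consist of $J$ labels with the largest $|e_l^-|$. Orthonormalize $(v_l)_{l\in S}$ to $(o_l)_{l\in S}$. Then $|o_l-v_l|\to0$ as $d\to\infty$, uniformly in $S$. Complete these vectors to an orthonormal basis of $\R^k$, indexing the additional vectors by a new set $S'$. Put $\tilde e_l=(e_l^-,e^+[o_l])$ for $l\in S$ and $\tilde e_l=(0,e^+[o_l])$ for $l\in S'$. From stage $s$ on, play
\[
\sum_{l\in S\cup S'}D^+(\tilde e_l)\otimes o_l .
\]
This defines a strategy for $M^\sharp$. To estimate its error, let
\[
r=(r^-,r^+)=\sum_{l\in S\cup S'}\big(M\tilde e_l-D(\tilde e_l)\big)\otimes o_l .
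\]
By \eqref{ten1}, $\|r\|\le\gamma|e|$. The late error is exactly $r^+$. The early error in copy $l$ is $a_l+M_{-+}e^+[v_l]$, whereas
\[
r^-[v_l]=\sum_{l'\in S}\ip{o_{l'}}{v_l}a_{l'}+M_{-+}e^+[v_l].
\]
So the early error differs from $(r^-[v_l])_l$, in norm, by at most
\[
\Big(\sum_{l\notin S}\|a_l\|^q\Big)^{1/q}+\sum_{l\in S}\|a_l\|\,\|\mathbf 1_l-Vo_l\|_q .
\]
For $l\notin S$ we have $|e_l^-|\le|e|/\sqrt J$, so the first term is at most $\gamma J^{-\delta}|e|$. The second is $o(1)|e|$ by \eqref{frame}. By \eqref{ten2}, the gain is at most $\gamma\|V\|_{2\to q}+\gamma J^{-\delta}+o(1)$. Since $J$ is arbitrary, Step 3 is proved.

\emph{Step 4: linear strategies.}
A \emph{witness} is a finitely supported random pair of unit vectors $e\in X$ and $g\in Y^*$. We say that it \emph{suppresses} the block $(i,j)$ if
\begin{equation}\label{suppress}
|\mathbb E\ip{g_i}{Be_j}|\le b^{-1/2}\|B\|
\end{equation}
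for every linear $B:X_j\to Y_i$. Given a witness for $M$, draw an independent uniform label $l$ and define a witness for $M^\sharp$ by
\[
e^\sharp=(e^-\otimes\mathbf 1_l,\,e^+\otimes v_l),\quad
g^\sharp=(g^-\otimes\mathbf 1_l,\,g^+\otimes v_l).
\]
Then $\ip{g^\sharp}{M^\sharp e^\sharp}=\ip g{Me}$. For fixed $l$, the maps $e_j\mapsto e_j^\sharp$ and $g_i\mapsto g_i^\sharp$ are linear isometries. Conditioning on $l$ shows that suppressed blocks remain suppressed.

In addition, every block with $j\le s\le i$ is now suppressed. To see this, condition on $(e,g)$. The bilinear form $(\alpha,\beta)\mapsto\ip{g_i\otimes\beta}{B(e_j\otimes\alpha)}$ is given by a $k\times bk$ matrix $W$ of spectral norm at most $\|B\|$. Its Frobenius norm is at most $\sqrt k\|B\|$, and hence
\[
\frac1{bk}\sum_l|\ip{v_l}{W\mathbf 1_l}|
\le\Big(\frac1{bk}\sum_l|W\mathbf 1_l|^2\Big)^{1/2}\le\frac{\|B\|}{\sqrt b}.
\]

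Start with a deterministic witness satisfying $\ip g{Me}=\|M\|$. Split successively at $s=1,\dots,N$, each time choosing $d$ so that $\val$ increases by at most $\eps/N$. The resulting game $M'$ has a witness $(e',g')$ which suppresses all blocks with $j\le i$ and satisfies $\ip{g'}{M'e'}=\|M\|$.

A linear strategy $D$ has nonzero blocks only for $j\le i$. There $M'$ vanishes, so $\|D_{ij}\|\le\|M'-D\|$. By \eqref{suppress},
\[
\begin{split}
\|M\|&=\mathbb E\ip{g'}{(M'-D)e'}+\sum_{j\le i}\mathbb E\ip{g_i'}{D_{ij}e_j'}\\
&\le(1+N^2b^{-1/2})\,\|M'-D\| .
\end{split}
\]
It remains to choose $b$ large at the outset.
\end{proof}

\begin{Proposition}[From a game to a system]\label{pr:todae}
For every game $M$ and every $\eps>0$ there is a stable regular system of index one with $\gamma_q^*\le\val(M)+\eps$ and $\gamma_q^{\lin}\ge\val_{\lin}(M)-\eps$.
\end{Proposition}
\begin{proof}
Choose positive integers $\sigma_1<\dots<\sigma_{N+1}$ and distinct integers $\tau_\omega$, with $\sigma_i<\tau_\omega<\sigma_{i+1}$ for every slot $\omega$ of stage $i$. For $0<\alpha<1$ put
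\[
(\Psi\varphi)(t)=k_\alpha\int_0^\alpha\varphi(t+s)\,ds ,
\]
where $k_\alpha>0$ makes the scalar operator $\Psi:L^2(\R)\to L^q(\R)$ have norm one. Let $y$ take values in $X$, and let $z$ take values in the \emph{Euclidean} sum of the slots. Extend $y$ by zero to negative times, and define
\[
e_j(t)=(\Psi y_j)(t+\sigma_j),\quad(\Pv y)_\omega(t)=\big(Me(t-\tau_\omega)\big)_\omega .
\]
If the block of $M$ from $X_j$ to $Z_\omega$ is nonzero, then $\sigma_j>\tau_\omega$. Hence $\Pv$ has the form \eqref{preview}. Realize it by Lemma \ref{lem:real} with accuracy $\eps'$.

\emph{Upper bound.}
Let $D$ be a strategy with gain $\gamma$. We may assume that $D$ is Borel: otherwise, first round each $e_j$ to a countable set with a small relative error, which raises the gain by an arbitrarily small amount. Put
\[
\Ob(y)_\omega(t)=D\big(e(t-\tau_\omega)\big)_\omega .
\]
This is an observer, because $\sigma_j+\alpha<\tau_\omega$ for every input $j$ on which the slot $\omega$ of $D$ depends.

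Let $r(t)=Me(t)-D(e(t))$ and fix $t$. The sequence
\[
\big|(\Pv y-\Ob(y))(t+l)\big|^2=\sum_\omega|r_\omega(t+l-\tau_\omega)|^2,\quad l\in\mathbb Z,
\]
is the sum over $k\in\mathbb Z$ of the sequences with entries $|r_\omega(t+k)|^2$ at the positions $k+\tau_\omega$. The $\tau_\omega$ are distinct, so the $k$th sequence has $\ell_{q/2}$ norm $\|r(t+k)\|_Y^2$. The norm of the sum is therefore at most
\[
\gamma^2\sum_k|e(t+k)|^2\le\gamma^2(\Psi y^\circ)(t)^2 ,
\]
by Minkowski's inequality, where $y^\circ(t)=(\sum_k|y(t+k)|^2)^{1/2}$. Raise this to the power $q/2$ and integrate over $t\in(s,s+1)$. We get, for every $s$,
\[
\|\Pv y-\Ob(y)\|_q\le\gamma\|y^\circ\|_{L^2(s,s+1+\alpha)} .
\]
The square of the last norm has mean $(1+\alpha)\|y\|_2^2$ over $s\in(0,1)$. Hence Lemma \ref{lem:real}(a) gives $\gamma_q^*\le(1+\eps')\sqrt{1+\alpha}\,\gamma+\eps'$.

\emph{Lower bound.}
The operators $\Psi$ for different $\alpha$ are related by dilation. Thus, for small $\alpha$, there are unit vectors $\varphi\in L^2$ and $\chi\in L^{q'}$, supported in $(0,1)$, with $\beta:=\ip\chi{\Psi\varphi}\ge1-\eps'$. Let a linear observer $\Ob$ satisfy \eqref{gain}. For a constant vector $e\in X$ put $y_j(t)=e_j\varphi(t-T_0-\sigma_j)$ and
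\[
D(e)_\omega=\frac1\beta\int\chi(t-T_0-\tau_\omega)\,\Ob(y)_\omega(t)\,dt .
\]
For a slot of stage $i$, the window of integration ends before any $y_j$ with $j>i$ starts. So $D$ is a linear strategy. Replacing $\Ob(y)$ by $\Pv y$ in this formula gives $(Me)_\omega$. The windows are disjoint, so H\"older's inequality and Lemma \ref{lem:real}(b) yield
\[
\begin{split}
\beta\|Me-D(e)\|&\le\|\Pv y-\Ob(y)\|_{L^q(T_0,\infty)}\\
&\le\big((1+\eps')\gamma+\eps'\big)|e| .
\end{split}
\]
Both claims follow when $\eps'$ and then $\alpha$ are chosen small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part 1 and the endpoint $q=\infty$ follow from \eqref{hlow}, \eqref{hatK} and Theorem \ref{th:upper}. Theorem \ref{th:nonlin} gives $\kappa_2^{\lin}=1$. Proposition \ref{pr:scalar} gives $\kappa_2=\infty$ and $\kappa_q\ge c_q$. The choice $\theta=(1+\delta)/2$ shows that
\[
C_q\le\frac{(1+2\delta)^{1/2+\delta}}{\pi\,\delta^{1+\delta}\sqrt{1+\delta}} .
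\]
Both this bound and $c_q$ equal $(1+o(1))/(\pi\delta)$ as $q\downarrow2$, and $\delta\sim(q-2)/4$. This proves Part 2.

The inequality $\kappa_q^{\lin}\le\kappa_q$ is trivial, and Theorem \ref{th:transfer} gives its converse. By Propositions \ref{pr:amplify} and \ref{pr:todae}, it remains to find one game with $\val(M)<\|M\|$. Take three scalar stages, $Me=(e_2+e_3,e_3,0)$ and $D(e)=(0,\lambda e_2,0)$. The $q$th power of the gain is the maximum of
\[
\Phi_\lambda=|e_2+e_3|^q+|e_3-\lambda e_2|^q
\]
on the circle $e_2^2+e_3^2=1$. Every maximizer of $\Phi_0$ has $e_2e_3>0$. Indeed, a change of sign increases $\Phi_0$ if $e_2e_3<0$, and the derivative along the circle is nonzero on the axes. Hence $\partial_\lambda\Phi_\lambda=-q|e_3|^{q-2}e_2e_3<0$ at $\lambda=0$ for every maximizer. By compactness, the maximum strictly decreases for small $\lambda>0$.
\end{proof}

\begin{Remark}[Size of the constant]
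The choice $\theta=0.6$ gives $C_4<1.99$. The choice $\theta=1-q^{-1/2}$ shows that $\kappa_q\to1$ as $q\to\infty$.
\end{Remark}

\begin{Remark}[Known noise level]
A nonlinear observer could also be judged only by its largest error on the ellipsoid $\|w\|_T\le1$. The optimal value then lies between $h_q$ and $\gamma_q^*$, while nothing changes for linear observers. Hence both worst-case ratios still exceed one and lie between $c_q$ and $C_q$. We prove their exact equality only for gains.
\end{Remark}

\section{Conclusions}
Whenever the minimax observer exists, it is optimal up to a dimension-free factor for every $L^q$ error criterion with $q>2$. Over regular DAEs with vector-valued estimates, no linear design improves the worst-case value of this factor. Nonlinear observers can gain an unbounded factor over linear ones as $q\downarrow2$, although they gain nothing at $q=2$.

The systems we construct are large, and we make no claim that the nonlinear observers are finite-dimensional. We leave open the exact value of $\kappa_q$, and whether the gap between linear and nonlinear observers is unbounded when $m=1$.

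\appendix
\begin{proof}[Proof of Lemma \ref{lem:real}]
Finite sums of decaying exponentials are dense in $L^r$. By Young's inequality we may therefore assume that $a(s)=C_0e^{G_0s}B_0$, with $G_0$ stable and $(G_0,B_0)$ controllable. For $\nu\in[0,1]$ let $P_\nu>0$ solve
\[
G_0P_\nu+P_\nu G_0^T-\nu P_\nu+B_0B_0^T=0 .
\]
The change of coordinates by $P_\nu^{-1/2}$ gives
\[
a(s)=Ce^{Gs}B,\qquad G+G^T+BB^T=\nu I .
\]
As $P_\nu$ is continuous in $\nu$, the matrices $B,C$ are bounded and $e^{Gs}$ decays exponentially, uniformly in $\nu$. For $\nu>0$ consider the DAE
\begin{align*}
\dot x_1&=-Gx_1+Bx_2+f_1,& y&=x_2+\eta,\\
0&=-B^Tx_1-x_2+f_2,& z&=-Cx_1,
\end{align*}
with $Q_0=I$, $Q=\mathrm{diag}(\nu^{-1}I,I)$ and $R=\nu^{-1}I$. It is regular and has index one. Eliminating $x_2$ leaves the stable state matrix $-G-BB^T=G^T-\nu I$.

\emph{The minimax observer.}
In components, the dual DAE reads $\dot\xi_1=-G^T\xi_1-B\xi_2$ and $u=B^T\xi_1-\xi_2$. Along its solutions the integrand of \eqref{cost} is
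\[
\nu|\xi_1|^2+|\xi_2|^2+\nu|u|^2=(1+\nu)|u|^2-\tfrac{d}{dt}|\xi_1|^2 .
\]
The choice $u=0$ gives the stable equation $\dot\xi_1=(G-\nu I)\xi_1$. So Assumption \ref{ass} holds, $u=0$ is the unique minimizer, and $\Om=0$.

\emph{Proof of (a).}
Direct computation gives
\begin{equation}\label{energy}
\tfrac{d}{dt}|x_1|^2=|f_2|^2-|x_2|^2+\frac{|f_1|^2-|f_1-\nu x_1|^2}{\nu}.
\end{equation}
Continue the solution past $T$ with zero noise, and let $\bar y$ be its output. Integrating \eqref{energy} gives $\|x_2\|_2^2+\nu^{-1}\|\eta\|_2^2\le\|w\|_T^2$. Hence $\|\bar y\|_2\le\sqrt{1+\nu}\,\|w\|_T$. Since $x_1$ is bounded and $G$ is stable,
\begin{equation}\label{future}
x_1(t)=-\int_0^\infty e^{Gs}(Bx_2+f_1)(t+s)\,ds .
\end{equation}
Consequently,
\[
(z-\Pv\bar y)(t)=\int_0^\infty Ce^{Gs}(f_1-B\eta)(t+s)\,ds .
\]
Both $\|f_1\|_2$ and $\|\eta\|_2$ are at most $\sqrt\nu\,\|w\|_T$. So the right side has $L^q$ norm $O(\sqrt\nu)\|w\|_T$.

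\emph{Proof of (b).}
Put $x_2=y$, $f_1=0$ and $\eta=0$. Define $x_1$ by \eqref{future} and set $f_2=x_2+B^Tx_1$. This is a solution with $z=\Pv y$. By \eqref{energy},
\[
\|w\|^2=\|y\|_2^2+\nu\|x_1\|_2^2\le(1+O(\nu))\|y\|_2^2 .
\]
Taking $\nu$ small completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZP13} S.~Zhuk and M.~Petreczky, ``Infinite horizon control and minimax observer design for linear DAEs,'' arXiv:1309.1235, 2013.
\bibitem{ZP17} S.~Zhuk and M.~Petreczky, ``Minimax observers for linear differential-algebraic equations,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017. Theorem numbers refer to arXiv:1608.08039.
\bibitem{XuLam} S.~Xu and J.~Lam, ``Reduced-order $H_\infty$ filtering for singular systems,'' \emph{Systems Control Lett.}, vol.~56, 2007.
\bibitem{Darouach} M.~Darouach, ``$H_\infty$ unbiased filtering for linear descriptor systems via LMI,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.
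\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.
\bibitem{Arveson} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{KP} P.~P. Khargonekar and K.~Poolla, ``Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers,'' \emph{Systems Control Lett.}, vol.~6, 1986.
\bibitem{NK} K.~M. Nagpal and P.~P. Khargonekar, ``Filtering and smoothing in an $H^\infty$ setting,'' \emph{IEEE Trans. Automat. Control}, vol.~36, 1991.
\bibitem{CHBW} V.~Chellaboina, W.~M. Haddad, D.~S. Bernstein and D.~A. Wilson, ``Induced convolution operator norms of linear dynamical systems,'' \emph{Math. Control Signals Systems}, vol.~13, 2000.
\bibitem{HK01} B.~Hassibi and T.~Kailath, ``$H^\infty$ bounds for least-squares estimators,'' \emph{IEEE Trans. Automat. Control}, vol.~46, 2001.
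\bibitem{Stoorvogel} A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~40, 1995.
\bibitem{HK97} B.~Hassibi and T.~Kailath, ``On nonlinear filters for mixed $H^2/H^\infty$ estimation,'' in \emph{Proc. American Control Conference}, 1997.
\bibitem{CK} M.~Christ and A.~Kiselev, ``Maximal functions associated to filtrations,'' \emph{J. Funct. Anal.}, vol.~179, 2001.
\bibitem{DKZ} G.~Da~Prato, S.~Kwapie\'n and J.~Zabczyk, ``Regularity of solutions of linear stochastic equations in Hilbert spaces,'' \emph{Stochastics}, vol.~23, 1987.
\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{BDGJN} G.~Bennett, L.~E. Dor, V.~Goodman, W.~B. Johnson and C.~M. Newman, ``On uncomplemented subspaces of $L_p$, $1<p<2$,'' \emph{Israel J. Math.}, vol.~26, 1977.
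\bibitem{BCL} K.~Ball, E.~A. Carlen and E.~H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol.~115, 1994.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\end{thebibliography}
\end{document}
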